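# STRONG LOCAL MINIMIZERS STARTING ON THE BOUNDARY OF THE STATE CONSTRAINTS: NONDEGENERATE SECOND-ORDER NECESSARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the initial point of a state-constrained Mayer problem lies on the boundary of the constraints, every admissible pair satisfies the second-order necessary condition of Frankowska and Osmolovskii, with a Dirac measure at $t=0$ as multiplier. We show that the multiplier can be chosen nontrivial on $(0,1]$ whenever an inward pointing condition of some finite order holds at the initial point. The data are $C^2$, the control set is any compact set, the optimal control is measurable, and final equality constraints are allowed without a rank condition. All critical directions of the original theorem are covered. For a constraint of order $r$ the measure satisfies $\int t^{r-1}\,d\mu<\infty$ but may be infinite, and for $r\ge4$ a boundary term must be subtracted from the quadratic form. Polynomial examples show that the exponent cannot be lowered for $r\ge2$, that the boundary term cannot be omitted, and that inward pointing cannot be dropped even when a normal first-order multiplier exists.

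**Key words.** Optimal control, state constraints, strong local minimum, second-order necessary conditions, degeneracy, higher-order inward pointing condition.

**AMS subject classifications.** Primary 49K15; Secondary 34H05.

## 1. Introduction.

We study the Mayer problem

$$\text{Minimize}\quad g_0(x(1)) \tag{1.1}$$

$$g_i(x(1))\le0,\quad i=1,\dots,k,\qquad e(x(1))=0, \tag{1.2}$$

$$\dot x(t)=f(x(t),u(t)),\quad x(0)=x_0,\quad u(t)\in U\quad\text{a.e. in }[0,1], \tag{1.3}$$

$$\Phi_j(x(t))\le0\quad\text{for all }t\in[0,1],\quad j=1,\dots,q. \tag{1.4}$$

The set $U\subset\mathbb R^m$ is nonempty and compact. The maps $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, $g_i,\Phi_j:\mathbb R^n\to\mathbb R$ and $e:\mathbb R^n\to\mathbb R^\ell$ are $C^2$, and $\ell=0$ is allowed. A *control* is a measurable map into $U$. An admissible pair $(\bar x,\bar u)$ is a *strong local minimizer* if it minimizes (1.1) among the admissible pairs whose trajectories are uniformly close to $\bar x$.

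For $\ell=0$, Frankowska and Osmolovskii [7, Theorem 3.3] attach to each suitable critical direction a multiplier that satisfies both the minimum principle and a second-order inequality. They need no constraint qualification and no regularity of $\bar u$. They also observe that the multiplier may be degenerate.

Indeed, suppose $x_0$ lies on the boundary of $\{\Phi_j\le0\}$. Let $\mu_j$ be the unit mass at $t=0$, and let all other multipliers and the costate on $(0,1]$ vanish. The conclusion of their theorem then holds for every admissible pair and every cost. The normality criterion of [7, Remark 4.1] does not help, because its strict inequality fails at $t=0$.

Other second-order conditions for strong minima with measurable controls are due to Páles and Zeidan [16] and to Ioffe [10]. Final equality constraints are treated in [3, 8, 10]. Conditions that presuppose or guarantee normality are studied in [6, 11]. We know of no earlier second-order condition that excludes the degenerate multiplier under an inward pointing condition of arbitrary order imposed at $x_0$ alone.

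At first order the remedy is well known. An inward pointing condition gives a nondegenerate minimum principle [1, 5, 17, 18], and constraints of higher order are treated in [12, 13]. We claim no novelty for the first-order content of our results. However, a nondegenerate minimum principle cannot simply be combined with [7], since the two statements may hold with different multipliers. In Example 5.2 a global minimizer has a normal multiplier, and yet every nondegenerate multiplier violates the second-order inequality.

Our main result, Theorem 3.1, obtains nondegeneracy and the second-order inequality with the same multiplier. Its hypothesis (A) involves only the data near $x_0$. It is void when $x_0$ is interior to the constraints, and the theorem then contains [7, Theorem 3.3].

Two features are forced on the statement. First, for constraints of order at least two there may be no nondegenerate multiplier with finite measures, so we admit infinite mass near $t=0$. Second, from order four on, the usual quadratic form may diverge to $-\infty$ at a global minimizer. We identify the term that must be subtracted from it.

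Here is the idea of the proof. Along trajectories from $x_0$, a constraint of order $r$ vanishes at $t=0$ together with $r-1$ derivatives. We divide it by $t^{r-1}$ and write the quotient as a smooth functional of the trajectory. The divided constraint still has a degenerate multiplier. To exclude it we enlarge the set of second-order variations: the trajectory first follows an inward arc for a time of order $h^2$, and then runs through the varied process on a compressed time scale. The degenerate multiplier is strictly negative on this variation, so separation cannot produce it.

Several tools are borrowed. The separation scheme follows [7]. Delaying a trajectory after an inward push goes back to Soner [19]. The change of costate in Lemma 4.4 is of Gamkrelidze type [9]; see [4] for higher-order constraints. Equality constraints are handled by mixing controls and applying Brouwer's theorem, as in [3]. We also allow chattering components in critical directions, as in [10, 15, 20], and the envelope term of [14, 16].

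Section 2 collects auxiliary facts, two of which are proved in the Appendix. The main theorem is stated in Section 3 and proved in Section 4. Section 5 gives a version without inward pointing, a version with both end points fixed, and the examples.

## 2. Preliminaries.

### 2.1. A separation lemma.

LEMMA 2.1. *Let $W$ be a nonempty convex set and $\mathcal T$ a nonempty compact metric space. Let $(A,E):W\to C(\mathcal T)\times\mathbb R^\ell$ be affine and let $(A_*,E_*)\in C(\mathcal T)\times\mathbb R^\ell$. Suppose that there are no $\kappa>0$ and $w_0,\dots,w_\ell\in W$ with*

$$A(w_\iota)+\kappa A_*<0\ \text{ on }\mathcal T\ \text{ for all }\iota,\qquad 0\in\operatorname{Int}\operatorname{co}\{E(w_\iota)+\kappa E_*\}_{\iota=0}^{\ell}. \tag{2.1}$$

*Then there are a finite positive measure $\nu$ on $\mathcal T$ and $\beta\in\mathbb R^\ell$, not both zero, such that*

$$\int A(w)\,d\nu+\beta E(w)\ge0\qquad\forall\,w\in W.$$

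*They can be chosen so that $\beta\ne0$ or $\int A_*\,d\nu\ge0$.*

For $\ell=0$ the second condition in (2.1) is void.

### 2.2. Tangents and chattering controls.

Let $\mathrm d_U$ be the distance to $U$. The second-order adjacent set to $U$ at $(\bar u,u)$ is the closed set

$$T_U^{\flat(2)}(\bar u,u)=\{v:\ \mathrm d_U(\bar u+hu+h^2v)=o(h^2)\text{ as }h\to0+\}.$$

For measurable $\bar u(\cdot),u(\cdot)$, the map $t\mapsto T_U^{\flat(2)}(\bar u(t),u(t))$ has a measurable graph. If its values are nonempty, it therefore has a sequence of measurable selections that is dense in almost every value. Nearest points in $U$ to a measurable function can also be selected measurably. For both facts see [2, Chapter 8].

Let $\Lambda=\{\lambda\in\mathbb R^{\ell+1}_+:\sum\lambda_\iota=1\}$.

LEMMA 2.2. *Let $F:\mathbb R^n\times U\to\mathbb R^n$ be continuous, bounded and Lipschitz in $x$, uniformly in $u$. Let $\omega_1,\dots,\omega_N$ be controls. Let $c_i(t,\lambda)\ge0$ be measurable in $t$ and affine in $\lambda\in\Lambda$, with $\sum_ic_i=1$. Denote by $x_\lambda$ the solution on $[\tau,1]$ of*

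$$\dot x=\sum_ic_i(t,\lambda)F(x,\omega_i(t)),\qquad x(\tau)=x_*.$$

*For every $\eta>0$ there are controls $u_\lambda$ such that the solutions $\tilde x_\lambda$ of $\dot x=F(x,u_\lambda)$, $x(\tau)=x_*$, depend continuously on $\lambda$ and satisfy $\|\tilde x_\lambda-x_\lambda\|_\infty\le\eta$.*

## 3. Main result.

Fix an admissible pair $(\bar x,\bar u)$. Evaluation along it is denoted by $[t]$, and derivatives of $g_i$ and $e$ are taken at $\bar x(1)$. Put $K_j=\{\Phi_j\le0\}$ and

$$\mathcal M_j=\{t:\bar x(t)\in\partial K_j\},\qquad J_0=\{j:0\in\mathcal M_j\},\qquad I=\{0\}\cup\{i\ge1:\bar x(1)\in\partial\{g_i\le0\}\}.$$

### 3.1. Multipliers and the inward pointing condition.

Set $\mathcal H(x,u,p)=pf(x,u)$ and $l=\sum_{i=0}^k\alpha_ig_i+\beta e$. We write $M^+(\bar x,\bar u)$ for the set of tuples $(\alpha,\beta,p,\mu)$ with the following properties. First,

$$\begin{gathered}\alpha\ge0,\qquad\alpha_i=0\ \text{ for }i\notin I,\qquad\beta\in\mathbb R^\ell,\\ \mu_j\text{ is a positive measure on }(0,1],\text{ finite on compact sets and concentrated on }\mathcal M_j.\end{gathered}\tag{3.1}$$

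Next, $p$ is locally bounded on $(0,1]$ and

$$p(t)=l'+\int_t^1\mathcal H_x[t']\,dt'+\sum_j\int_{(t,1]}\Phi_j'[t']\,d\mu_j(t'),\qquad0<t\le1, \tag{3.2}$$

$$\mathcal H[t]=\min_{v\in U}\mathcal H(\bar x(t),v,p(t))\quad\text{a.e.}, \tag{3.3}$$

$$(\alpha,\beta,\mu)\ne0. \tag{3.4}$$

The measures live on $(0,1]$, so a mass at $t=0$ cannot account for (3.4).

**Hypothesis (A).** For each $j\in J_0$ there are an integer $r_j\ge1$ and $C^2$ functions $\Phi_j^0=\Phi_j,\Phi_j^1,\dots,\Phi_j^{r_j-1}$ on an open neighborhood $O$ of $x_0$, all vanishing at $x_0$, such that

$$D\Phi_j^i(x)f(x,u)=\Phi_j^{i+1}(x),\qquad0\le i\le r_j-2, \tag{3.5}$$

for $x\in O$ and $u$ in a neighborhood of $U$. Moreover, some $d\in\operatorname{co}f(x_0,U)$ satisfies

$$D\Phi_j^{r_j-1}(x_0)\,d<0\qquad\forall\,j\in J_0. \tag{3.6}$$

For $j\notin J_0$ we put $r_j=1$. If all $r_j=1$, then (3.5) is void and (A) is the classical inward pointing condition at the single point $x_0$.

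### 3.2. Second-order conditions.

**Critical directions.** A *direction* $\xi$ consists of a function $u\in L^\infty([0,1],\mathbb R^m)$, a finite and possibly empty family of pairs $(a_i,\omega_i)$, and the solution $y$ of

$$\dot y=f_x[t]y+f_u[t]u+\Delta f(t),\qquad y(0)=0.$$

Here $0\le a_i\in L^\infty$, the $\omega_i$ are controls, and

$$\Delta\varphi(t):=\sum_ia_i(t)\big(\varphi(\bar x(t),\omega_i(t))-\varphi[t]\big).$$

In [7] the family is empty. Let $V^2(\bar u,u)$ be the set of measurable $v$ such that $v(t)\in T_U^{\flat(2)}(\bar u(t),u(t))$ a.e. and $f_u[\cdot]v(\cdot)$ is integrable. We write $\xi\in\mathcal C$ if $V^2(\bar u,u)\neq\emptyset$ and

$$g_i'y(1)\le0\ \ (i\in I),\qquad e'y(1)=0,\qquad\Phi_j'[t]y(t)\le0\ \text{ on }\mathcal M_j, \tag{3.7}$$

$$\mathrm d_U(\bar u(t)+hu(t))\le c(t)h^2\quad\text{a.e., for some }c\in L^1\text{ and all small }h>0. \tag{3.8}$$

We write $\xi\in\mathcal C_0$ if, in addition, $\Phi_j'[t]y(t)\le0$ on a neighborhood of $\mathcal M_j$ in $[0,1]$ for every $j$. For $\ell=0$, every direction admitted in [7, Theorem 3.3] belongs to $\mathcal C_0$.

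For $\xi\in\mathcal C$, let $\mathcal B(\xi)$ be the convex set of all $b\in C([0,1],\mathbb R^q)$ with $b(0)=0$ such that, for each $j$,

$$t^{1-r_j}\big(\Phi_j[t]+h\,\Phi_j'[t]y(t)\big)+h^2b_j(t)\le o(h^2)\qquad(h\to0+), \tag{3.9}$$

uniformly for $t>0$ in some neighborhood of $\mathcal M_j$. If $\xi\in\mathcal C_0$, then $0\in\mathcal B(\xi)$.

**The quadratic form.** Put

$$Q(t)=\tfrac12f''[t]\big((y,u),(y,u)\big)+\Delta f_x(t)\,y(t),\qquad \Upsilon(t)=\inf\{\mathcal H_u[t]v:\ v\in T_U^{\flat(2)}(\bar u(t),u(t))\}.$$

For $\sigma\in(0,1)$ define

$$\Omega_\sigma=\tfrac12l''(y(1),y(1))+\int_\sigma^1p(t)Q(t)\,dt+\tfrac12\sum_j\int_{(\sigma,1]}\Phi_j''[t](y,y)\,d\mu_j .$$

For the directions of [7], this is the form used there, with the integrals restricted to $(\sigma,1]$. For small $\sigma>0$ we also set

$$m_{ji}(\sigma)=\int_{(\sigma,1]}\frac{(t-\sigma)^i}{i!}\,d\mu_j(t),\qquad R_\sigma=\frac12\sum_{j\in J_0}\sum_{i=0}^{r_j-4}m_{ji}(\sigma)\,D^2\Phi_j^i(\bar x(\sigma))\big(y(\sigma),y(\sigma)\big). \tag{3.10}$$

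Thus $R_\sigma=0$ when all $r_j\le3$, and also when the functions $\Phi_j^i$ are affine.

**Main theorem.**

THEOREM 3.1. *Let $(\bar x,\bar u)$ be a strong local minimizer and assume (A). For every $\xi\in\mathcal C$ with $\mathcal B(\xi)\ne\emptyset$ there is $(\alpha,\beta,p,\mu)\in M^+(\bar x,\bar u)$ such that*

$$\int_{(0,1]}t^{r_j-1}\,d\mu_j<\infty,\qquad j=1,\dots,q, \tag{3.11}$$

*the limit $\Omega:=\lim_{\sigma\to0+}(\Omega_\sigma-R_\sigma)$ exists and is finite, $\Upsilon$ is integrable, and*

$$\Omega+\int_0^1\Upsilon(t)\,dt\ \ge\ \sup_{b\in\mathcal B(\xi)}\sum_j\int_{(0,1]}t^{r_j-1}b_j(t)\,d\mu_j. \tag{3.12}$$

*In particular, $\Omega+\int_0^1\Upsilon\,dt\ge0$ if $\xi\in\mathcal C_0$.*

*Remark 3.1.* If $J_0=\emptyset$, then (A) holds and the measures are finite, so we recover [7, Theorem 3.3]. If $J_0\ne\emptyset$, that theorem holds trivially. Hence Theorem 3.1 contains all of its nontrivial cases.

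*Remark 3.2.* The restriction of $(\bar x,\bar u)$ to $[\tau,1]$ is a strong local minimizer for the initial point $\bar x(\tau)$. The theorem therefore applies from any time $\tau<1$ at which (A) holds at $\bar x(\tau)$, and it gives a multiplier that is nontrivial on $(\tau,1]$. This is of use for interior $x_0$ as well, since the multiplier of [7] may be abnormal and vanish after some time.

*Remark 3.3.* The multiplier depends on $\xi$, and $\alpha_0=0$ is not excluded; see Remark 4.1. Trivial multipliers caused by dependent constraint gradients at positive times are not excluded either. Subsection 5.2 deals with the case of a fixed final point.

## 4. Proof of Theorem 3.1.

Only trajectories near $\bar x$ matter, so we modify $f$ outside a large ball and assume that it has compact support. Fix $\xi\in\mathcal C$.

### 4.1. Second-order variations.

Let $\mathcal P$ be the set of functions

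$$\pi(t)=\sum_i\theta_i(t)f_u[t]v_i(t)+\sum_ic_i(t)\big(f(\bar x(t),\tilde\omega_i(t))-f[t]\big). \tag{4.1}$$

Both sums are finite, $v_i\in V^2(\bar u,u)$, the $\tilde\omega_i$ are controls, $\theta_i,c_i\in L^\infty$ are nonnegative, and $\sum\theta_i=1$. The set $\mathcal P\subset L^1$ is nonempty, convex and stable under concatenation in time. For $\pi\in\mathcal P$ consider the equation

$$\dot w=f_x[t]w+Q(t)+\pi(t), \tag{4.2}$$

and let $w_\pi$ be its solution with $w(0)=0$. For a $C^2$ function $\varphi$ of $x$ we use the notation

$$\varphi^{[2]}(w)(t)=D\varphi(\bar x(t))w(t)+\tfrac12D^2\varphi(\bar x(t))(y(t),y(t)).$$

LEMMA 4.1. *Let $\tau\in[0,1)$, $\kappa\ge0$, $\zeta\in\mathbb R^n$, $h_s\to0+$ and*

$$x^s=\bar x(\tau)+h_sy(\tau)+h_s^2\zeta+o(h_s^2).$$

*For $\pi_0,\dots,\pi_\ell\in\mathcal P$, let $w_\iota$ solve $\dot w=f_x[t]w+Q+\pi_\iota-\kappa f[t]$ with $w(\tau)=\zeta$. Then for large $s$ there are solutions $x_{s,\lambda}$ on $[\tau,1]$ of*

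$$\dot x\in(1-\kappa h_s^2)f(x,U),\qquad x(\tau)=x^s,$$

*generated by controls and continuous in $\lambda\in\Lambda$, such that uniformly in $t$ and $\lambda$*

$$x_{s,\lambda}=\bar x+h_sy+h_s^2\sum_\iota\lambda_\iota w_\iota+o(h_s^2). \tag{4.3}$$

*Proof.* Put $a=\sum a_i$ and $h'=h/(1-ha(t))$. For $v\in V^2(\bar u,u)$ define a control $u^h$ as follows. If

$$h'|v(t)|\le1\quad\text{and}\quad\mathrm d_U(\bar u+h'u+h'^2v)\le h'^2,$$

let $u^h(t)$ be a nearest point in $U$ to $\bar u+h'u+h'^2v$. Otherwise let it be a nearest point to $\bar u+h'u$. Write $u^h=\bar u+h'u+h'^2v^h$.

At almost every $t$ the first case occurs for all small $h$, and $v^h(t)\to v(t)$. In the first case $|v^h-v|\le1$. In the second case $|v^h|\le c(t)$ by (3.8), and also $h'^2|v^h|\le h'|u|$. Consequently

$$\|u^h-\bar u\|_\infty=O(h),\qquad|f_u[t]v^h|\le|f_u[t]v|+C(1+c(t)).$$

By Taylor's formula and dominated convergence, for $X=\bar x+hy+h^2w$ we get

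$$f(X,u^h)=f[t]+hf_xy+h'f_uu+h^2\Big(f_xw+f_uv+\tfrac12f''\big((y,u),(y,u)\big)\Big)+o(h^2) \tag{4.4}$$

in $L^1$, uniformly for $w$ in bounded subsets of $L^\infty$.

Given $\pi$ as in (4.1), construct $u_i^h$ from $v_i$. Put $\tilde f(t,x)=\sum\theta_if(x,u_i^h)$ and

$$F_\pi^h(t,x)=(1-ha)\tilde f(t,x)+h\sum_ia_if(x,\omega_i)+h^2\sum_ic_i\big(f(x,\tilde\omega_i)-\tilde f(t,x)\big).$$

For small $h$ this is a convex combination of values of $f$ at finitely many controls. Since $(1-ha)h'=h$, formula (4.4) gives

$$F_\pi^h(t,X)=f[t]+h\dot y+h^2(f_xw+Q+\pi)+o(h^2)\quad\text{in }L^1.$$

Hence, for $h=h_s$, the function $\bar x+hy+h^2\sum\lambda_\iota w_\iota$ satisfies

$$\dot x=(1-\kappa h^2)\sum_\iota\lambda_\iota F_{\pi_\iota}^h(t,x)$$

up to an error $o(h^2)$ in $L^1$, uniformly in $\lambda$. By Gronwall's lemma, the exact solution starting from $x^s$ has the expansion (4.3). It remains to apply Lemma 2.2 with $\eta=h_s^3$. □

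### 4.2. Incompatibility of a divided second-order system.

Assume (A). Choose $T\in(0,1)$ with $\bar x([0,T])\subset O$. Choose a continuous $\chi:[0,1]\to[0,1]$ that equals $1$ near $0$ and vanishes on $[T,1]$.

Let $x\in C([0,1],\mathbb R^n)$ be close to $\bar x$. If $r_j=1$, put $G_j(x)(t)=\Phi_j(x(t))$. If $r_j\ge2$, put

$$\Gamma_j(x)(t)=\int_0^1\frac{(1-\theta)^{r_j-2}}{(r_j-2)!}\,\Phi_j^{r_j-1}(x(\theta t))\,d\theta\qquad(t\le T),$$

$$G_j(x)(t)=\chi(t)\,\Gamma_j(x)(t)+(1-\chi(t))\,t^{1-r_j}\Phi_j(x(t)).$$

Each $G_j$ is a $C^2$ map into $C([0,1])$. We write $G_j',G_j''$ for its derivatives at $\bar x$, and $G_j^{[2]}(w)=G_j'w+\frac12G_j''(y,y)$.

Suppose $r_j\ge2$ and $\dot x\in\vartheta f(x,U)$ for a constant $\vartheta>0$. Then (3.5) and Taylor's formula in $t$ give

$$\Phi_j(x(t))=\sum_{i=0}^{r_j-2}\Phi_j^i(x(0))\frac{(\vartheta t)^i}{i!}+(\vartheta t)^{r_j-1}\Gamma_j(x)(t),\qquad t\le T. \tag{4.5}$$

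This has two consequences, both trivial when $r_j=1$.

(a) If $\Phi_j^i(x(0))\le0$ for $i\le r_j-2$ and $G_j(x)(t)\le0$ at some $t>0$, then $\Phi_j(x(t))\le0$. Indeed, either $t\le T$ and $\Gamma_j(x)(t)\le0$, so that (4.5) applies, or $\Phi_j(x(t))\le0$ directly.

(b) If $x$ solves (1.3), then $\Phi_j(x(t))=t^{r_j-1}G_j(x)(t)$ on $[0,1]$.

Apply (b) to the trajectories $\bar x+h_sy+h_s^2w_\pi+o(h_s^2)$ given by Lemma 4.1 with $\tau=\kappa=0$ and $x^s=x_0$. Comparing powers of $h_s$ gives

$$\Phi_j[t]=t^{r_j-1}G_j(\bar x)(t),\qquad\Phi_j'[t]y(t)=t^{r_j-1}(G_j'y)(t),\qquad\Phi_j^{[2]}(w_\pi)=t^{r_j-1}G_j^{[2]}(w_\pi). \tag{4.6}$$

The same comparison in the identity $\Phi_j^i(x(t))=\int_0^t\Phi_j^{i+1}(x(t'))\,dt'$ shows that, on $[0,T]$, the function $(\Phi_j^i)^{[2]}(w_\pi)$ is the primitive of $(\Phi_j^{i+1})^{[2]}(w_\pi)$ vanishing at $0$. Therefore

$$(\Phi_j^i)^{[2]}(w_\pi)(t)=O(t^{r_j-1-i}),\qquad0\le i\le r_j-2. \tag{4.7}$$

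LEMMA 4.2. *There is a solution $\hat x$ of (1.3) with $\hat x(t)=x_0+td+O(t^2)$. For small $t\ge0$ it satisfies (1.4), and $\Phi_j^i(\hat x(t))\le0$ for all $j\in J_0$ and $i<r_j$.*

*Proof.* Write $d=\sum\theta_if(x_0,v_i)$ as a convex combination with $v_i\in U$. Split each interval $[1/(N+1),1/N]$ in the proportions $\theta_i$, and use the control $v_i$ on the $i$-th piece. The interval containing $t$ has length $O(t^2)$, which gives the expansion.

By (3.6), $\Phi_j^{r_j-1}(\hat x(t))<0$ for small $t>0$. Integrating (3.5) gives the remaining inequalities for $j\in J_0$. For $j\notin J_0$ we have $x_0\in\operatorname{Int}K_j$. □

Let $z$ solve

$$\dot z=f_x[t]z-f[t],\qquad z(0)=d.$$

Let $\mathcal T$ be the disjoint union of $I$ and the compact sets $\mathcal M_1,\dots,\mathcal M_q$. On $W=\mathcal P\times\mathcal B(\xi)$ define

$$A(\pi,b)=\begin{cases}g_i^{[2]}(w_\pi)(1)&\text{at }i\in I,\\ G_j^{[2]}(w_\pi)-b_j&\text{on }\mathcal M_j,\end{cases}\qquad A_*=\begin{cases}g_i'z(1)&\text{at }i\in I,\\ G_j'z&\text{on }\mathcal M_j,\end{cases}$$

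and $E(\pi,b)=e^{[2]}(w_\pi)(1)$, $E_*=e'z(1)$. The map $(A,E)$ is affine.

LEMMA 4.3. *If $(\bar x,\bar u)$ is a strong local minimizer, then (2.1) has no solution for these data.*

*Proof.* Suppose that (2.1) holds with $\kappa>0$ and $(\pi_\iota,b^\iota)$, $\iota=0,\dots,\ell$. Take $h_s\to0+$ and put $\varepsilon_s=\kappa h_s^2$. Apply Lemma 4.1 with $\tau=0$, $x^s=\hat x(\varepsilon_s)$ and $\zeta=\kappa d$. Then $w_\iota=w_{\pi_\iota}+\kappa z$.

*Final constraints and cost.* By (3.7) and (4.3), the continuous maps $\lambda\mapsto h_s^{-2}e(x_{s,\lambda}(1))$ converge uniformly to

$$\lambda\mapsto\sum_\iota\lambda_\iota\big(E(\pi_\iota,b^\iota)+\kappa E_*\big).$$

This is an affine bijection of $\Lambda$ onto a simplex with $0$ in its interior. By Brouwer's theorem, for large $s$ there is $\lambda_s$ such that $x_s:=x_{s,\lambda_s}$ satisfies $e(x_s(1))=0$.

By (3.7) and (2.1), there is $\delta>0$ with

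$$g_i(x_s(1))\le g_i(\bar x(1))-\delta h_s^2+o(h_s^2),\qquad i\in I.$$

For $i\notin I$, the point $\bar x(1)$ is interior to $\{g_i\le0\}$. So for large $s$ the point $x_s(1)$ satisfies (1.2) and has a strictly smaller cost.

*State constraints.* Decrease $\delta$ if necessary. There is a relatively open neighborhood $\mathcal N_j$ of $\mathcal M_j$ on which, for every $\iota$, (3.9) holds for $b^\iota$ and

$$G_j^{[2]}(w_{\pi_\iota})+\kappa G_j'z\le b_j^\iota-\delta.$$

By (4.3), (4.6) and (3.9), uniformly on $\mathcal N_j\setminus\{0\}$,

$$G_j(x_s)\le G_j(\bar x)+h_sG_j'y+h_s^2\Big(\sum_\iota\lambda_{s,\iota}b_j^\iota-\delta\Big)+o(h_s^2)\le-\delta h_s^2+o(h_s^2).$$

Since $x_s(0)=\hat x(\varepsilon_s)$, Lemma 4.2 and (a) give $\Phi_j(x_s(t))\le0$ on $\mathcal N_j$ for large $s$. Outside $\mathcal N_j$, the trajectory $\bar x$ stays in a compact subset of $\operatorname{Int}K_j$, so $x_s(t)\in K_j$ there as well.

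*Restoring the initial point.* Define

$$\tilde x_s=\hat x\ \text{ on }[0,\varepsilon_s],\qquad\tilde x_s\big(\varepsilon_s+(1-\varepsilon_s)t\big)=x_s(t)\ \text{ for }t\in[0,1].$$

Then $\tilde x_s$ solves (1.3), satisfies (1.4), and ends at $x_s(1)$. As $\bar x$ is Lipschitz, $\tilde x_s\to\bar x$ uniformly. This contradicts strong local minimality. □

### 4.3. The renormalized form.

Let $(\alpha,\beta,p,\mu)$ satisfy (3.1) and (3.2), and let $w$ solve (4.2) on $[\sigma,1]$. Integrating $d(pw)$ over $(\sigma,1]$ gives

$$l^{[2]}(w)(1)+\sum_j\int_{(\sigma,1]}\Phi_j^{[2]}(w)\,d\mu_j=\Omega_\sigma+p(\sigma)w(\sigma)+\int_\sigma^1p\pi\,dt. \tag{4.8}$$

The costate may be unbounded near $0$, so the limit $\sigma\to0+$ requires an argument.

LEMMA 4.4. *Assume (A), (3.1), (3.2) and (3.11). Then $\Omega=\lim_{\sigma\to0+}(\Omega_\sigma-R_\sigma)$ exists and is finite. For every $\pi\in\mathcal P$, the function $p\pi$ is integrable and*

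$$l^{[2]}(w_\pi)(1)+\sum_j\int_{(0,1]}\Phi_j^{[2]}(w_\pi)\,d\mu_j=\Omega+\int_0^1p\pi\,dt. \tag{4.9}$$

*Proof.* On $(0,T]$ define

$$\psi(t)=p(t)-\sum_j\sum_{i=0}^{r_j-2}m_{ji}(t)\,D\Phi_j^i(\bar x(t)).$$

We have $dm_{j0}=-d\mu_j$ and $dm_{ji}=-m_{j,i-1}\,dt$ for $i\ge1$. Differentiating (3.5) in $x$ gives

$$\frac d{dt}D\Phi_j^i(\bar x(t))=D\Phi_j^{i+1}(\bar x(t))-D\Phi_j^i(\bar x(t))f_x[t],\qquad i\le r_j-2.$$

The sums in $d\psi$ therefore telescope:

$$-d\psi=\psi f_x[t]\,dt+\sum_{r_j\ge2}m_{j,r_j-2}(t)\,D\Phi_j^{r_j-1}(\bar x(t))\,dt+\sum_{r_j=1}\Phi_j'[t]\,d\mu_j .$$

By Fubini's theorem,

$$\int_0^1m_{j,r_j-2}\,dt=\int_{(0,1]}\frac{t^{r_j-1}}{(r_j-1)!}\,d\mu_j<\infty.$$

So the last two sums in $-d\psi$ are finite measures, and $\psi$ is bounded by Gronwall's lemma.

For $i\le r_j-2$, the left side of (3.5) does not depend on $u$. Hence $D\Phi_j^i(\bar x(t))$ annihilates $f_u[t]$ and $f(\bar x(t),v)-f[t]$ for every $v\in U$. Thus $p\pi=\psi\pi$ on $(0,T]$, and $p\pi$ is integrable.

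For $i\le r_j-2$, dominated convergence gives

$$\sigma^{r_j-1-i}m_{ji}(\sigma)\le\int_{(\sigma,1]}(\sigma/t)^{r_j-1-i}\,t^{r_j-1}\,d\mu_j\longrightarrow0. \tag{4.10}$$

By the definition of $\psi$,

$$p(\sigma)w_\pi(\sigma)=\psi(\sigma)w_\pi(\sigma)+\sum_j\sum_{i=0}^{r_j-2}m_{ji}(\sigma)\Big((\Phi_j^i)^{[2]}(w_\pi)(\sigma)-\tfrac12D^2\Phi_j^i(\bar x(\sigma))\big(y(\sigma),y(\sigma)\big)\Big).$$

The first term tends to $0$ because $w_\pi(0)=0$. The terms containing $(\Phi_j^i)^{[2]}$ tend to $0$ by (4.7) and (4.10). Since $y(\sigma)=O(\sigma)$, (4.10) also disposes of the Hessian terms with $i\ge r_j-3$. What remains is

$$p(\sigma)w_\pi(\sigma)=-R_\sigma+o(1).$$

By (4.6) and (3.11), $\Phi_j^{[2]}(w_\pi)$ is $\mu_j$-integrable. Letting $\sigma\to0+$ in (4.8) proves both the existence of $\Omega$ and (4.9). □

The next lemma is the pointwise minimization step that also ends the proof in [7].

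LEMMA 4.5. *Let $\sigma\in[0,1)$ and $\gamma\in\mathbb R$. Suppose that for all $\pi\in\mathcal P$ the function $p\pi$ is integrable on $(\sigma,1)$ and $\gamma+\int_\sigma^1p\pi\,dt\ge0$. Then (3.3) holds on $(\sigma,1)$, $\Upsilon$ is integrable there, and $\gamma+\int_\sigma^1\Upsilon\,dt\ge0$.*

*Proof.* Fix $v_0\in V^2(\bar u,u)$. For $v\in U$ and a measurable set $S\subset(\sigma,1)$, take

$$\pi=f_uv_0+N\mathbf 1_S\big(f(\bar x,v)-f[t]\big)$$

and let $N\to\infty$. This gives $\int_S(\mathcal H(\bar x,v,p)-\mathcal H[t])\,dt\ge0$. Letting $v$ run through a countable dense subset of $U$ yields (3.3).

Let $v_1,v_2,\dots$ be a dense sequence of measurable selections of $T_U^{\flat(2)}(\bar u(t),u(t))$. Let $v^N(t)$ be the first minimizer of $\mathcal H_u[t]v$ among $v_0(t)$ and those $v_i(t)$ with $i\le N$ and $|v_i(t)|\le N$. Then $v^N\in V^2(\bar u,u)$, and $\mathcal H_uv^N$ decreases to $\Upsilon$ a.e. Monotone convergence completes the proof. □

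### 4.4. Application of Lemma 2.1.

By Lemma 4.3, Lemma 2.1 applies and provides $(\nu,\beta)\ne0$. The restriction of $\nu$ to $I$ is a vector $\alpha\ge0$, which we extend by zero. Let $\nu_j$ be the restriction of $\nu$ to $\mathcal M_j$. Define

$$d\mu_j=t^{1-r_j}\,d\nu_j\quad\text{on }(0,1],$$

and define $p$ by (3.2). Then (3.1) and (3.11) hold.

Suppose that $(\alpha,\beta,\mu)=0$. Then the nonzero measure $\nu$ consists only of masses $\nu_j(\{0\})$ with $j\in J_0$. By (3.6),

$$\int A_*\,d\nu=\sum_{j\in J_0}\nu_j(\{0\})\,\frac{D\Phi_j^{r_j-1}(x_0)\,d}{(r_j-1)!}<0.$$

Since $\beta=0$, this contradicts the last assertion of Lemma 2.1. So (3.4) holds.

We have $G_j^{[2]}(w_\pi)(0)=0$, because $y(0)=w_\pi(0)=0$, and also $b_j(0)=0$. The masses at $t=0$ therefore do not contribute to $\int A(\pi,b)\,d\nu$. By (4.6), the inequality of Lemma 2.1 becomes

$$l^{[2]}(w_\pi)(1)+\sum_j\int_{(0,1]}\Phi_j^{[2]}(w_\pi)\,d\mu_j\ \ge\ \sum_j\int_{(0,1]}t^{r_j-1}b_j\,d\mu_j \tag{4.11}$$

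for all $\pi\in\mathcal P$ and $b\in\mathcal B(\xi)$. By Lemma 4.4, the left side equals $\Omega+\int_0^1p\pi\,dt$. Lemma 4.5 with $\sigma=0$, applied for each $b$, gives (3.3), the integrability of $\Upsilon$, and (3.12). This proves Theorem 3.1. □

*Remark 4.1 (Normality).* Let $\ell=0$ and $\xi\in\mathcal C_0$. Suppose that some $\pi\in\mathcal P$ satisfies

$$g_i^{[2]}(w_\pi)(1)<0\ \ (i\in I\setminus\{0\}),\qquad\Phi_j^{[2]}(w_\pi)<0\ \text{ on }\mathcal M_j\setminus\{0\}\ \ (j=1,\dots,q).$$

Then $\alpha_0>0$, since otherwise (3.4) contradicts (4.11) with $b=0$. Unlike the criterion in [7], this one imposes nothing at $t=0$.

## 5. Some further cases and examples.

### 5.1. The case when (A) fails.

Hypothesis (A) can be replaced by a second-order Slater condition on the given direction near $t=0$. No order of the constraints is then needed, but a boundary term remains in the inequality.

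THEOREM 5.1. *Let $(\bar x,\bar u)$ be a strong local minimizer and $\xi\in\mathcal C_0$. Suppose there are $T\in(0,1)$ and $\pi^0\in\mathcal P$ such that $w^0=w_{\pi^0}$ has the following two properties.*

*(i) $\Phi_j^{[2]}(w^0)<0$ on $\mathcal M_j\cap(0,T]$ for all $j$.*

*(ii) There are $h_s\to0+$ and solutions $x_s$ of (1.3), (1.4) on $[0,T]$ with $x_s=\bar x+h_sy+h_s^2w^0+o(h_s^2)$ uniformly.*

*Then there is $(\alpha,\beta,p,\mu)\in M^+(\bar x,\bar u)$ such that, for every $\sigma\in(0,T)$, the function $\Upsilon$ is integrable on $(\sigma,1)$ and*

$$\Omega_\sigma+p(\sigma)w^0(\sigma)+\int_\sigma^1\Upsilon\,dt\ge0.$$

*Proof.* Fix $\tau\in(0,T)$. For $\pi\in\mathcal P$ let $w$ solve (4.2) on $[\tau,1]$ with $w(\tau)=w^0(\tau)$. We use Lemma 2.1 with $W=\mathcal P$, $(A_*,E_*)=0$ and $E=e^{[2]}(w)(1)$. The function $A$ equals $g_i^{[2]}(w)(1)$ at $i\in I$ and $\Phi_j^{[2]}(w)$ on $\mathcal M_j\cap[\tau,1]$.

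Suppose (2.1) had a solution. Apply Lemma 4.1 with $\kappa=0$ and $x^s=x_s(\tau)$. Repeat the first two steps of the proof of Lemma 4.3, with $\Phi_j$ in place of $G_j$ and $b=0$. This extends $x_s|_{[0,\tau]}$ to an admissible trajectory near $\bar x$ with smaller cost, which is impossible.

Lemma 2.1 thus gives $(\alpha^\tau,\beta^\tau,\mu^\tau)\ne0$, with $\mu_j^\tau$ concentrated on $\mathcal M_j\cap[\tau,1]$. Define $p^\tau$ by (3.2), and let $\Omega^\tau_\sigma$ be the corresponding form. For $\sigma\in[\tau,T]$, use a function equal to $\pi^0$ up to time $\sigma$ and to an arbitrary $\pi\in\mathcal P$ afterwards. By (4.8) and (i),

$$\Omega_\sigma^\tau+p^\tau(\sigma)w^0(\sigma)+\int_\sigma^1p^\tau\pi\,dt\ \ge\ \sum_j\int_{[\tau,\sigma]}\big|\Phi_j^{[2]}(w^0)\big|\,d\mu_j^\tau\ \ge\ 0. \tag{5.1}$$

For $\sigma=T$ and $\pi=\pi^0$, the left side is at most $CN_\tau$, where $C$ does not depend on $\tau$ and

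$$N_\tau=|\alpha^\tau|+|\beta^\tau|+\sum_j\mu_j^\tau((T,1]).$$

By (i), $N_\tau>0$, and we normalize $N_\tau=1$. By (i) again, the measures $\mu^\tau$ are bounded on each $[\sigma,1]$ with $\sigma>0$, uniformly in $\tau$.

Along a sequence $\tau\to0$ we therefore have $(\alpha^\tau,\beta^\tau)\to(\alpha,\beta)$, and $\mu^\tau\to\mu$ against continuous functions with compact support in $(0,1]$. The limit satisfies (3.1) and

$$|\alpha|+|\beta|+\sum_j\mu_j([T,1])\ge1.$$

Define $p$ by (3.2). By variation of constants, the $p^\tau$ are locally uniformly bounded and converge to $p$ at every point that is not an atom of $\mu$. So the left side of (5.1) is nonnegative in the limit whenever $\sigma$ is not an atom. By right continuity this holds for all $\sigma\in(0,T)$. Lemma 4.5 finishes the proof. □

For instance, take

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1,\qquad x_3\le0,\qquad x_0=0,$$

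with $\bar u=0\in\operatorname{Int}U$. Every velocity at $x_0$ is tangent to the boundary, and (A) fails. Yet (i) and (ii) hold for $u=(1,-2t)$ and $w^0=(0,0,-t^3/3)$, with $x_s$ generated by the controls $h_su$.

### 5.2. The case when both end points are fixed.

Consider the minimization of $\int_0^1L(x,u)\,dt$, with $L\in C^2$, subject to (1.3), (1.4) and $x(1)=x_1$. Put $\mathcal H=\alpha_0L+pf$.

THEOREM 5.2. *Let $(\bar x,\bar u)$ be a strong local minimizer. Assume (A) for $f$ at $x_0$ and for $-f$ at $x_1$, with orders $r_j^0$ and $r_j^1$. Let $\xi=(y,u)$, $u\in L^\infty$, satisfy (3.8) and*

$$\dot y=f_xy+f_uu,\qquad y(0)=y(1)=0,\qquad\int_0^1(L_xy+L_uu)\,dt\le0.$$

*Suppose that $\Phi_j'[t]y(t)\le0$ near $\mathcal M_j$ for each $j$, and that $L_uv$ is integrable for some $v\in V^2(\bar u,u)$.*

*Then there are $\alpha_0\ge0$, a function $p$ of locally bounded variation on $(0,1)$, and positive measures $\mu_j$ on $(0,1)$ concentrated on $\mathcal M_j$, with $(\alpha_0,p,\mu)\ne0$, such that (3.3) holds, $\Upsilon$ is integrable, and*

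$$-dp=\mathcal H_x\,dt+\sum_j\Phi_j'\,d\mu_j,\qquad\int t^{r_j^0-1}(1-t)^{r_j^1-1}\,d\mu_j<\infty,$$

$$\lim_{\sigma\to0+}\Big(\frac12\int_\sigma^{1-\sigma}\mathcal H''(\xi,\xi)\,dt+\frac12\sum_j\int_{(\sigma,1-\sigma)}\Phi_j''(y,y)\,d\mu_j-R_\sigma^0-R_\sigma^1\Big)+\int_0^1\Upsilon\,dt\ge0.$$

*Here $\mathcal H''$ is the Hessian in $(x,u)$. The term $R_\sigma^0$ is (3.10) with moments taken over $(\sigma,\frac12]$, and $R_\sigma^1$ is the same expression for the time-reversed process.*

*Proof.* Fold the interval by setting $x^+(t)=x(t/2)$ and $x^-(t)=x(1-t/2)$, and add a cost variable. The result is a problem of the form (1.1)–(1.4) with control set $U\times U$, velocities $\frac12f$ and $-\frac12f$, a fixed initial point, and $e=x^+-x^-$. It satisfies (A), and the folded direction lies in $\mathcal C_0$. Apply Theorem 3.1.

Put $p(t)=p^+(2t)$ for $t<\frac12$ and $p(t)=-p^-(2-2t)$ for $t>\frac12$. Let $\mu_j$ be the sum of the images of $\mu_j^\pm$ under $t\mapsto t/2$ and $t\mapsto1-t/2$. Since $p^\pm(1)=\pm\beta$, the adjoint equation also holds across $t=\frac12$. If $\alpha_0=0$ and $\mu=0$, then $p(\frac12)=\beta\ne0$.

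The other assertions follow by changing the time variable. In (3.10), the factors $2^i$ in the moments cancel the factors $2^{-i}$ in the functions $\Phi_j^i$. A mass at $\frac12$ changes (3.10) only by $O(\sigma^2)$. □

### 5.3. Examples.

**Example 5.1 (infinite measures and the boundary term).** Let $r\ge2$ and $\rho\ge0$. Let $N\ge3$ be odd and $\gamma=1/N$. Put

$$P_i(t)=(-1)^{r-i+1}\Big(\frac d{dt}\Big)^{r-i}t^\gamma,\qquad0\le i\le r.$$

Then $P_r=-t^\gamma$, $P_{i-1}=-\dot P_i$, and $P_0$ is a positive multiple of $t^{\gamma-r}$. With $U=[-2,2]^2$ and zero initial state, consider

$$\dot\theta=1,\quad\dot\eta=u_2,\quad\dot z_i=z_{i+1}\ \ (i<r),\quad\dot z_r=u_1^N-\theta+\rho\eta^2,\quad\dot c=\tfrac N{N+1}u_1^{N+1}+u_2^2,$$

$$\Phi=z_1,\qquad g_0=c+\sum_{i=1}^rP_i(1)z_i.$$

Hypothesis (A) holds with order $r$, $\Phi^i=z_{i+1}$ and $d=f(0,(-1,0))$. The control $\bar u=(t^\gamma,0)$ is admissible and gives $\bar z=0$, $\bar\eta=0$.

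For any element of $M^+$, the equation $\mathcal H_{u_1}=0$ forces $p_{z_r}=-\alpha_0t^\gamma$. Hence $p_{z_i}=\alpha_0P_i$ and $d\mu=\alpha_0P_0\,dt$. Conversely these functions satisfy (3.3), because

$$\varphi_t(v)=-t^\gamma v^N+\tfrac N{N+1}v^{N+1}$$

is minimal at $v=t^\gamma$. So $M^+$ is a single ray, and we take $\alpha_0=1$. The measure $\mu$ is infinite. Consequently every multiplier in the sense of [7] reduces to a mass at $t=0$.

(a) *The exponent in (3.11) is sharp.* Let $\rho=0$. We have $\frac d{dt}\sum_{i=1}^rP_iz_i=-P_0z_1+P_r\dot z_r$ and $P_iz_i=O(t^{1+\gamma})$. Therefore every admissible pair satisfies

$$g_0(x(1))-g_0(\bar x(1))=\int_0^1\big(\varphi_t(u_1)-\varphi_t(\bar u_1)+u_2^2-P_0z_1\big)\,dt\ge0.$$

Thus $\bar u$ is globally optimal. On the other hand, $\int t^{r-1-\varepsilon}\,d\mu=\infty$ whenever $\varepsilon\ge1/N$, and $N$ is arbitrarily large.

(b) *Theorem 3.1 detects what the earlier conditions miss.* Let $\rho=4$ and $u=(0,1)$. Then $y_\eta=t$ and the other components of $y$ vanish. So $\xi\in\mathcal C_0$, $\Upsilon=0$, and

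$$\Omega=\int_0^1(1-4t^{\gamma+2})\,dt=1-\frac4{3+\gamma}<0.$$

Hence $\bar u$ is not a strong local minimizer. Yet it satisfies the minimum principle in normal form on $(0,1]$, as well as the conclusion of [7, Theorem 3.3].

(c) *The term $R_\sigma$ cannot be omitted.* Let $\rho=0$ and $r=4$, and replace the coordinate $z_1$ by $\zeta=z_1+\eta^2$. Then $\dot\zeta=z_2+2\eta u_2$ and $\Phi=\zeta-\eta^2$. The minimizer and the measure are unchanged, and $p_\zeta=P_1$. For $u=(0,1)$,

$$\Omega_\sigma=-P_1(1)+\int_\sigma^1(1+2tP_1-t^2P_0)\,dt=1-\sigma-\sigma^2P_1(\sigma).$$

Since $P_1(\sigma)=\gamma(1-\gamma)(2-\gamma)\sigma^{\gamma-3}$, we get $\Omega_\sigma\to-\infty$ at a global minimizer. Here $R_\sigma=-\sigma^2(P_1(\sigma)-P_1(1))$, so $\Omega=1$.

**Example 5.2 (inward pointing cannot be dropped).** With $U=[-1,1]\times[0,1]$ and zero initial state, consider

$$\dot\theta=1,\quad\dot\eta=u_1,\quad\dot z=\theta u_1-\eta+u_1^2,\quad\dot Y=\eta,\quad\dot Z=u_2,\qquad\Phi=z,\qquad g_0=-YZ.$$

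Let $\bar u=0$. At $\bar x(t)$ with $t>0$, the control $u_1=-t/2$ points strictly inward. At $x_0$ no velocity does.

*The control $\bar u$ is globally optimal.* For an admissible pair put $S=Y/t^2$, so that $|S|\le\frac12$. We have

$$0\ge z=t^3\dot S+\int_0^tu_1^2\,dt',\qquad Y^2\le\frac{t^3}3\int_0^tu_1^2\,dt',$$

where the second inequality is Cauchy–Schwarz. Hence $\dot S\le-3S^2/t^2$. If $S(1)>0$, then

$$S(t)\ge S(1)+3S(1)^2(1/t-1),$$

which is unbounded as $t\to0$. So $Y(1)\le0$. Since $Z(1)\ge0$, the cost is nonnegative.

*The multipliers.* For an element of $M^+$ we have $p_Y=p_Z=0$, $p_z(t)=\mu((t,1])$ and $p_\eta(t)=-\int_t^1p_z\,dt'$. The equation $\mathcal H_{u_1}=p_\eta+tp_z=0$ says that $tp_\eta$ is constant. It vanishes at $t=1$, so $\mu=0$. Thus $M^+$ consists exactly of the normal multipliers with $\alpha_0>0$, $p=0$ and $\mu=0$.

*The second-order inequality.* For $u=(1,1)$ we get $y_z=0$, $y_Y=t^2/2$ and $y_Z=t$, so $\xi\in\mathcal C_0$. For every element of $M^+$,

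$$\Omega_\sigma+\int_\sigma^1\Upsilon\,dt=-\frac{\alpha_0}2<0\qquad\text{for all }\sigma\in(0,1).$$

In this direction only the degenerate multiplier satisfies the second-order inequality.

## 6. Appendix.

### 6.1. Proof of Lemma 2.1.

Suppose first that the convex set $E(W)$ has empty interior. Then $\beta E$ is constant on $W$ for some $\beta\ne0$. Choose the sign of $\beta$ to make this constant nonnegative, and take $\nu=0$.

Otherwise, the set $W^\circ=\{w\in W:E(w)\in\operatorname{Int}E(W)\}$ is nonempty and convex. So is

$$\mathcal Z=\{(a,\zeta):\ a>A(w)+\kappa A_*\text{ on }\mathcal T,\ \ \zeta=E(w)+\kappa E_*\ \text{ for some }w\in W^\circ,\ \kappa>0\}.$$

Let $(a,\zeta)\in\mathcal Z$ correspond to $(w,\kappa)$. Choose $w_0',\dots,w_\ell'\in W^\circ$ with $E(w)\in\operatorname{Int}\operatorname{co}\{E(w_\iota')\}$, and put $w_\iota=(1-\theta)w+\theta w_\iota'$. For small $\theta>0$,

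$$a>A(w_\iota)+\kappa A_*\ \text{ on }\mathcal T,\qquad\zeta\in\operatorname{Int}\operatorname{co}\{E(w_\iota)+\kappa E_*\}.$$

This shows that $\mathcal Z$ is open. It also shows that $0\notin\mathcal Z$, since (2.1) has no solution.

Hence some nonzero $(\nu,\beta)\in C(\mathcal T)^*\times\mathbb R^\ell$ is nonnegative on $\mathcal Z$. The measure $\nu$ is positive, because $\mathcal Z$ is stable under adding nonnegative functions to $a$. We obtain

$$\int\big(A(w)+\kappa A_*\big)\,d\nu+\beta\big(E(w)+\kappa E_*\big)\ge0\qquad\forall\,w\in W^\circ,\ \kappa>0.$$

This extends to all $w\in W$, since $(1-\theta)w+\theta w'\in W^\circ$ for $w'\in W^\circ$ and $\theta\in(0,1]$. Letting $\kappa\to0$ gives the first assertion. Letting $\kappa\to\infty$ gives $\int A_*\,d\nu+\beta E_*\ge0$, and hence the second. □

### 6.2. Proof of Lemma 2.2.

Divide $[\tau,1]$ into $N'$ equal intervals. Split each such interval $\mathcal I$ into consecutive pieces of lengths $\int_{\mathcal I}c_i(t,\lambda)\,dt$, $i=1,\dots,N$. Let $\chi_i(\cdot,\lambda)$ be the indicator of the union of the $i$-th pieces, and put $u_\lambda=\sum\chi_i\omega_i$. The $\chi_i$ depend continuously on $\lambda$ in $L^1$, so $\tilde x_\lambda$ depends continuously on $\lambda$ by Gronwall's lemma.

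We have $|\chi_i-c_i|\le1$, and the primitive of $\chi_i-c_i$ from $\tau$ is bounded by $1/N'$. Therefore

$$\sup_{t,\lambda}\Big|\int_\tau^t(\chi_i-c_i)\varphi\,dt'\Big|\to0\qquad(N'\to\infty)$$

for every step function $\varphi$. By density this holds for all $\varphi\in L^1$, uniformly on compact subsets of $L^1$. The set $\{F(x_\lambda(\cdot),\omega_i(\cdot)):\lambda\in\Lambda\}$ is such a subset. Gronwall's lemma now gives $\sup_\lambda\|\tilde x_\lambda-x_\lambda\|_\infty\to0$. □
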